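# A Relative-Error Search Algorithm for Approximating One Matrix in Terms of Another Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider choosing $k$ of the $n$ columns of a dictionary so that their span approximates a target matrix $Y$. The weighted search of Wan and Schweitzer comes within $\gamma\|Y\|_F^2$ of the optimal error, and it may expand every subset of fewer than $k$ columns. We give a deterministic search that returns exactly $k$ columns with at most $1+\gamma$ times the optimal error. In its running time the exponent $k$ of exhaustive search is replaced, up to a factor polynomial in $\log n/\gamma$, by a quantity $\Psi\le k$ defined by the eigenvalues of $k$-column Gram matrices. This quantity can be small for dictionaries that are highly coherent, of high rank, and arbitrarily ill-conditioned. The dependence on the number of target columns is polynomial.

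## 1 Introduction

Let $X=(x_1\dots x_n)$ be an $m\times n$ dictionary and let $Y$ be an $m\times N$ target. For a set $S$ of column indices write $X_S$ for the corresponding submatrix. The error of $S$ and the optimal error are

$$E(S)=\min_A\|Y-X_SA\|_F^2,\qquad e^*=\min_{|S|=k}E(S). \tag{1}$$

Two familiar problems have this form:

- Best subset regression is the case $N=1$.
- Column subset selection is the case $X=Y$.

Deciding whether $e^*=0$ is NP-hard already for $N=1$ (Natarajan 1995).

Wan and Schweitzer (2021) treated general $X$ and $Y$ by best-first search, extending work on the case $X=Y$ (Arai et al. 2016). Their Theorem 3 states that the search with weight $\gamma$ returns a subset whose error $e^{**}$ satisfies

$$e^{**}\le e^*+\gamma\|Y\|_F^2. \tag{2}$$

The additive term can be much larger than $e^*$, and the search can be exhaustive even for an orthonormal dictionary (Section 6). For $N=1$, relative error is available with the exponent lowered from $k$ to about $k-1$ (Har-Peled, Indyk, and Mahabadi 2018).

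Faster methods need assumptions on the dictionary. One group assumes that the coherence $\mu$, the largest absolute inner product of two normalized columns, is $O(1/k)$. See, e.g., (Gilbert, Muthukrishnan, and Strauss 2003; Tropp 2004; Tropp, Gilbert, and Strauss 2006), and (Çivril 2017) for hardness results. In a second group the approximation ratio, or the number of additional columns, depends on conditioning (Das and Kempe 2011; Altschuler et al. 2016).

A third group, for $N=1$, assumes a global low-rank structure. Gao and Li (2013) give an exact algorithm when the Gram matrix is the identity minus a positive semidefinite matrix of fixed rank. For sparse ridge regression with data of rank $r\le k$, Yi and Li (2026) obtain the ratio $k/(k-r+1)$. Both run in polynomial time and are faster than our method in their special cases.

We measure the difficulty of an arbitrary dictionary by its *spectral defect*:

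$$\Psi=\max_{|S|=k}\ \sum_{j=1}^k\min\left\{1,\ \big(\lambda_j(X_S^TX_S)-1\big)^2\right\}, \tag{3}$$

where $\lambda_j$ denotes the $j$th eigenvalue. An eigenvalue contributes at most 1, whether it is zero or huge. Rescaling columns does not change (1), so any convenient scaling may be used in (3).

Our method descends from the enumeration of small samples of an optimal solution (Arora, Karger, and Karpinski 1999) and from Maurey's sampling argument (Pisier 1981). Exponents that count outlying eigenvalues appear for constraint satisfaction in (Barak, Raghavendra, and Steurer 2011). Kelner et al. (2023) exploit such eigenvalues in statistical sparse regression.

### 1.1 The main contributions

- The guarantee $e^{**}\le(1+\gamma)e^*$ with exactly $k$ columns, for all $X$ and $Y$, from a search of size $2^{(1+\Psi)(\log n/\gamma)^{O(1)}}$ times a polynomial. It implies (2), since $e^*\le\|Y\|_F^2$.
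- An exponent that does not depend on $N$, on a condition number, or on the range of the coefficients.
- Quasi-polynomial approximation schemes for dictionaries with a few arbitrarily strong common factors and weak residual correlations, and for multi-target sparse ridge regression with few effective degrees of freedom.

## 2 The algorithm

The search branches on short bit strings that we call *hints*. A polynomial-time procedure turns each hint into a subset, and the best subset is returned. See Figure 1. A run that fails or exceeds its polynomial time limit is discarded, so it suffices to prove that one hint succeeds.

```
Input:  X, Y, k, an accuracy γ, and an integer h ≥ max(1, Ψ).
Output: a subset of k columns.
1  for each hint of the permitted length do
2      Read a scale for Y, a few columns to project out,
         and a seed that sketches Y to few columns.
3      Find the columns with very large coefficients (Theorem 2).
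4      Estimate the other coefficients (Theorem 3).
5      As the hint directs, threshold the estimates and correct
         a few entries, or form a fractional selection and round it.
6      If there are at most k columns, pad to k and compute the error.
7  end
8  Return the subset with the smallest error.
```

Figure 1: The search over hints.

We use the following conventions. Let $\ell=\lceil\log_2 2n\rceil$. Let $\epsilon=\Theta(\gamma)$ be the reciprocal of an integer, with $\epsilon/\gamma$ sufficiently small and $\epsilon\le1/100$. The notation $\tilde O$ hides fixed powers of $\ell/\epsilon$. We assume that

$$k\ge C_0h\ell/\epsilon^3 \tag{4}$$

for a large constant $C_0$. Otherwise a hint of $k\ell=\tilde O(h)$ bits lists an optimal subset. In particular, $n$ is large and $h,1/\epsilon\le n$.

An object *can be found with $b$ bits* if the procedure computes it from what it already knows and some hint of $b$ bits. A number or matrix is *bounded* if its norm is at most $n^C$ for an absolute constant $C$. A bounded number can be specified to any inverse-polynomial precision with $O(\ell)$ bits.

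The rows of a coefficient matrix $A$ are written $a_i$, and $A_S$ is $A$ with the rows outside $S$ set to zero. To *project out* a set $L$ is to replace $Y$ and the remaining columns by their components orthogonal to $X_L$. The error of $S$ afterwards equals the error of $S\cup L$ before.

## 3 The spectral defect

For a matrix $M$ with singular values $s_j$ define

$$\psi(M)=\sum_j\min(1,s_j^2)=\min_\Gamma\left(\operatorname{rank}\Gamma+\|M-\Gamma\|_F^2\right). \tag{5}$$

The second equality is the Eckart–Young theorem. It shows that $\psi$ does not increase on passing to a submatrix, and that it is subadditive over a partition into blocks. By (3), $\psi(X_S^TX_S-I)\le h$ whenever $|S|\le k$.

**Lemma 1** *There is a set $L_0$ of at most $4h/\epsilon^2$ columns such that, after projecting it out, every column has squared norm at most $1+\epsilon$.*

**Proof:** Let $L_0$ maximize $\det(X_L^TX_L)(1+\epsilon)^{-|L|}$ over $|L|\le k$, where the empty set has value 1. Deleting a column does not increase this value, so the diagonal entries of $(X_{L_0}^TX_{L_0})^{-1}$ are at most $1/(1+\epsilon)$. The eigenvalues of $X_{L_0}^TX_{L_0}$ therefore satisfy

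$$\frac{\epsilon|L_0|}2\le\sum_j\Big(1-\frac1{\lambda_j}\Big)\le\sum_j\min(1,|\lambda_j-1|)\le\sqrt{|L_0|h}.$$

Thus $|L_0|\le4h/\epsilon^2<k$. Adding a column does not increase the value either, which gives the bound on the norms. ■

A *working dictionary* is obtained by projecting out $L_0$ and at most $k$ further columns. We denote it again by $X$ and put $\Delta=X^TX-I$. The submatrix of $\Delta$ with rows $Q$ and columns $T$ is $\Delta_{QT}$.

**Lemma 2** *There is an integer $\Lambda=\Theta(h\ell)$, a fixed multiple of $h\ell$, such that in every working dictionary, for $|Q|,|T|\le2k$,*

$$\psi(\Delta_{QT})=O(h),\qquad \ln\det(I+\Delta_{QT}^T\Delta_{QT})\le\Lambda.$$

**Proof:** Let $G$ be the original Gram matrix of $Q\cup T$ together with the columns projected out. Splitting its indices into $O(1)$ parts of size at most $k/2$ gives $\psi(G-I)=O(h)$.

The projected Gram matrix $G'$ is a Schur complement of $G$. If $G$ is invertible, then $G'^{-1}$ is a principal submatrix of $G^{-1}$. By interlacing, the $j$th largest eigenvalue of $G'$ is at most that of $G$, and the $j$th smallest is at least that of $G$. Hence $\psi(G'-I)\le\psi(G-I)$. The singular case follows by using $G+\delta I$ and letting $\delta\to0$.

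Finally, the entries of $\Delta$ are at most 2 in absolute value. So $\ln(1+s^2)=O(\ell)\min(1,s^2)$ for each singular value $s$ of $\Delta_{QT}$. ■

By (4) we may assume $20\Lambda\le k$. We will often use two facts about a matrix $H\succeq I$:

$$\det(H+vv^T)=(1+v^TH^{-1}v)\det H,\qquad \operatorname{tr}(I-H^{-1})\le\ln\det H. \tag{6}$$

The next lemma is a standard determinant argument. See, e.g., (Cohen, Musco, and Pachocki 2016) for a similar use.

**Lemma 3** *For vectors $v_i$ put $H_Q=I+\sum_{i\in Q}v_iv_i^T$. Suppose $0<\lambda\le k/2$ and $\ln\det H_Q\le\lambda$ whenever $|Q|\le k$. Then some $Q$ with $|Q|<k$ satisfies*

$$\sum_{i\in Q}v_i^TH_Q^{-1}v_i\le\lambda,\qquad v_i^TH_Q^{-1}v_i\le2\lambda/k\quad(i\notin Q).$$

**Proof:** Starting from the empty set, add an index that violates the second inequality as long as one exists. Each step raises $\ln\det H_Q$ by more than $\lambda/k$, so there are fewer than $k$ steps. The sum in the first inequality equals $\operatorname{tr}(I-H_Q^{-1})$. ■

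### 3.1 The guarantee of the search algorithm

**Theorem 1** ***(relative error)*** *Let $X,Y$ be rational matrices, let $0<\gamma\le1$, and let $h\ge\max(1,\Psi)$ be an integer. The algorithm returns $k$ columns whose error satisfies*

$$e^{**}\le(1+\gamma)e^*.$$

*It is deterministic and uses polynomial memory. Its running time is $2^{h(\ell/\gamma)^{O(1)}}$ times a fixed polynomial in the length of the input.*

Section 4 develops the subroutines, and Section 5 proves the theorem.

## 4 Efficient calculation from short hints

In this section $X$ is a working dictionary and $Y$ is a known matrix with $d=\tilde O(1)$ columns. We use two norms on coefficient matrices:

$$\|B\|_\sharp=\max_{|Q|\le k}\|B_Q\|_F,\qquad \|A\|_\flat^2=\min\Big\{\sum_i\frac{\|a_i\|^2}{\omega_i}:\ 0\le\omega_i\le1,\ \sum_i\omega_i\le k\Big\}.$$

A zero weight forces the row to be zero. The second is the $k$-support norm of Argyriou, Foygel, and Srebro (2012), applied to rows. We have $\|\cdot\|_\sharp\le\|\cdot\|_F\le\|\cdot\|_\flat\le\sqrt n\|\cdot\|_F$. The first three agree on matrices with at most $k$ nonzero rows, and are within constant factors on matrices with $O(k)$ nonzero rows.

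**Theorem 2** ***(large coefficients)*** *Suppose $Y=XA+R$, where $R$ is bounded and $A=A_S$ with $|S|\le k$. With $\tilde O(h)$ bits one can find $L\subseteq S$ such that the rows of $A$ outside $L$ are bounded.*

**Theorem 3** ***(bounded coefficients)*** *Suppose $X^TY=B+\Delta A$ with $A,B$ bounded. Let $\eta,\xi\in(0,1]$ have reciprocals $\tilde O(1)$, and let $1/\delta_0$ be positive and bounded. Suppose there are a matrix $\bar B$ and a set $S$ with $|S|\le3k$ such that:*

a. *$\|\bar b_i\|\ge(1+\eta)\|\bar b_j\|$ for all $i\in S$ and $j\notin S$.*

b. *$\|B-\bar B\|_\sharp\le\delta_0$ and $\|A-\bar B_S\|_\flat\le\delta_0$.*

*Then with $\tilde O(h)$ bits one can find $\hat B$ with $\|\hat B-B\|_\sharp\le\xi\delta_0$.*

### 4.1 Estimating a product

**Lemma 4** *Let $M$ be a known bounded matrix with at most $n$ rows and columns. Let $V,H,\alpha$ be unknown, where $V$ is diagonal with entries in $[0,1]$, $H\succeq I$, and $\alpha$ has $d$ columns with $\|\alpha\|_F\le1$. Put $\pi_i=(MVH^{-1}VM^T)_{ii}$. Let $t\ge2\ln\det H$ be a positive integer and let $C$ be a constant. With $\tilde O(t)$ bits one can estimate all rows of $MV\alpha$, with error $O(\sqrt{\pi_i/t})+n^{-C}$ in row $i$.*

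**Proof:** Put $\alpha_0=\alpha$. Given $\alpha_s$, draw $t$ rows independently, with probabilities proportional to their squared norms. Divide each drawn row by $t$ times its probability, and add them in their original positions to form $\tilde\alpha_s$. If $\alpha_s=0$, put $\tilde\alpha_s=0$. Conditionally on $\alpha_s$ this estimate is unbiased, and for every vector $v$,

$$\mathbb E\|v^T(\alpha_s-\tilde\alpha_s)\|^2\le\|v\|^2\|\alpha_s\|_F^2/t. \tag{7}$$

Continue with $\alpha_{s+1}=(I-H^{-1})(\alpha_s-\tilde\alpha_s)$. By (6), $\|I-H^{-1}\|_F^2\le t/2$, so (7) gives $\mathbb E\|\alpha_s\|_F^2\le2^{-s}$. For $\hat\alpha=\sum_{s<s_0}\tilde\alpha_s$, telescoping gives

$$\alpha-\hat\alpha=\alpha_{s_0}+H^{-1}\sum_{s<s_0}(\alpha_s-\tilde\alpha_s).$$

Multiply by row $i$ of $MV$. The summands are martingale differences and $H^{-2}\preceq H^{-1}$, so by (7) the second term has mean square at most $2\pi_i/t$. With $s_0=O(\ell)$, the mean square of the first term is below any prescribed inverse polynomial. Also $\mathbb E\|\hat\alpha\|_F^2$ is bounded.

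Fix $i$. By Markov's inequality, with probability at least $3/4$ the matrix $\hat\alpha$ is bounded and row $i$ of $MV\hat\alpha$ has error at most $\delta_i=O(\sqrt{\pi_i/t})+n^{-C}/6$. The matrix $V\hat\alpha$ has $O(t\ell)$ nonzero rows. When it is bounded, $\tilde O(t)$ bits describe it well enough to add at most $n^{-C}/6$ to each error. Otherwise we replace it by zero.

By the Chernoff and union bounds there are $O(\ell)$ outcomes such that, for every $i$, more than half have error at most $\delta_i'=\delta_i+n^{-C}/6$. These outcomes form the hint. For each row the procedure takes the smallest ball that is centered at an estimate and contains more than half of the estimates, and outputs its center (Nemirovski and Yudin 1983). The radius is at most $2\delta_i'$ and the ball contains an accurate estimate, so the error is at most $3\delta_i'$. ■

**Lemma 5** *Suppose $\|D\|_\flat\le\delta$ with $\delta$ known, and let $0<\xi\le1$ with $1/\xi=\tilde O(1)$. With $\tilde O(h)$ bits one can find $F$ with $\|F-\Delta D\|_\sharp\le\xi\delta$.*

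**Proof:** Write $D=\delta V\alpha$ with $V=\operatorname{diag}(\sqrt{\omega_j})$, $\omega_j\in[0,1]$, $\sum\omega_j\le k$, and $\|\alpha\|_F\le1$. Fix $Q$ with $|Q|\le k$, and let $v_j$ be column $j$ of $\Delta$ restricted to $Q$. Lemmas 2 and 3 give a set $T$ for these vectors, and

$$\ln\det\Big(I+\sum_j\omega_jv_jv_j^T\Big)\le\ln\det H_T+\sum_{j\notin T}\omega_jv_j^TH_T^{-1}v_j\le3\Lambda.$$

Since $\det(I+ZZ^T)=\det(I+Z^TZ)$ and $Q$ was arbitrary, Lemma 3 applies to the rows of $\Delta V$ with $\lambda=3\Lambda$. It gives $H$ with $\ln\det H\le3\Lambda$ for which any $k$ of the numbers $\pi_i$ sum to at most $9\Lambda$. Apply Lemma 4 with $M=\Delta$ and $t=O(\Lambda/\xi^2)$. ■

### 4.2 Bounded coefficients

The following iteration is a form of hard thresholding (Blumensath and Davies 2009) in which a hint supplies the interaction between columns.

**Proof of Theorem 3:** We maintain $\hat A$ and $\delta$ with $\|A-\hat A\|_\flat\le\delta$. Initially $\hat A=0$ and $\delta$ is bounded. Apply Lemma 5 to $A-\hat A$ with an accuracy $\xi'$ chosen below, and set $\hat B=X^TY-\Delta\hat A-F$. Then $\|\hat B-B\|_\sharp\le\xi'\delta$.

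The hint gives $|S|$. Let $\hat S$ index the $|S|$ largest rows of $\hat B$, and put $e_i=\|\hat b_i-\bar b_i\|$. Pair each $i\in S\setminus\hat S$ with a distinct $j\in\hat S\setminus S$. Since $\|\hat b_j\|\ge\|\hat b_i\|$, property **a** gives

$$\|\bar b_j\|\le\|\bar b_i\|\le2(e_i+e_j)/\eta.$$

Hence $\|\hat B_{\hat S}-\bar B_S\|_F=O(\|\hat B-\bar B\|_\sharp/\eta)$. The difference has $O(k)$ nonzero rows. By property **b**, for some constant $C_1\ge1$,

$$\|A-\hat B_{\hat S}\|_\flat\le C_1(\xi'\delta+\delta_0)/\eta.$$

Take $\xi'=\eta\xi/(4C_1)$. If $\delta\ge4C_1\delta_0/\eta$, replace $\hat A$ by $\hat B_{\hat S}$ and halve $\delta$. Otherwise $\xi'\delta\le\xi\delta_0$, and the hint tells the procedure to output $\hat B$. There are $O(\ell)$ iterations. ■

### 4.3 Large coefficients

Unbounded coefficients may occupy $k$ different scales, so we cannot spend $\tilde O(h)$ bits on each scale. We give a test that identifies columns without further hints, and then show that the scales at which it stalls share one budget.

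It suffices to prove Theorem 2 for one column of $Y$ and take the union of the $d$ resulting sets. After division by a known polynomial we have

$$y=Xa+r,\qquad a=a_S,\qquad |S|\le k,\qquad\|r\|\le1.$$

Put $\rho=20\Lambda/k\le1$. For a set $P$ of columns define the Euclidean norm $\|u\|_P^2=\rho\|u\|^2+\|X_P^Tu\|^2$.

**Lemma 6** *There are disjoint sets $\bar S\supseteq S$ and $P$, with $|\bar S|\le2k$ and $|P|=O(h\ell)$, such that*

$$|x_i^Tu|\le\|u\|_P \tag{8}$$

*for all $i\notin\bar S$ and all $u\in\mathcal V=\operatorname{span}(y,X_{\bar S})$.*

**Proof:** Start with $T=S$. While some $i\notin T$ has $\Delta_{iT}(I+\Delta_{TT}^2)^{-1}\Delta_{Ti}>2\Lambda/k$, add it to $T$. Appending its row raises $\ln\det(I+\Delta_{TT}^T\Delta_{TT})$ by more than $\Lambda/k$, and appending its column does not lower it. By Lemma 2 the process stops in fewer than $k$ steps. Call the result $\bar S$. For $i\notin\bar S$ and every $v$,

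$$(x_i^TX_{\bar S}v)^2\le\tfrac{\rho}{10}\left(\|v\|^2+\|\Delta_{\bar S\bar S}v\|^2\right).$$

Let $v$ range over the span of the eigenvectors of $\Delta_{\bar S\bar S}$ with eigenvalues in $[-1/2,1/2]$. The vectors $X_{\bar S}v$ form a subspace $\mathcal V_1$ of codimension $O(h)$ in $\mathcal V$, and they satisfy $\|X_{\bar S}v\|^2\ge\|v\|^2/2$. So the projection on $\mathcal V_1$ of each $x_i$ with $i\notin\bar S$ has squared norm at most $\rho/4$.

Let $\bar x_i$ be the projection of $x_i$ on $\mathcal V$. Starting with $P$ empty, add an index $i\notin\bar S$ that violates (8) as long as one exists. Such an index is never already in $P$. By (6), each step at least doubles the determinant of $I+\rho^{-1}\sum_{i\in P}\bar x_i\bar x_i^T$ on $\mathcal V$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Using the blocks of $\mathcal V_1$ and its orthogonal complement,

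$$2^{|P|}\le e^{|P|/4}(1+2n/\rho)^{O(h)}.$$

Therefore $|P|=O(h\ell)$. ■

**Lemma 7** *With $\tilde O(h)$ bits one can find $L\subseteq\bar S$ such that $|a_j|\le n^{10}$ for all $j\notin L$.*

**Proof:** The hint begins with $P$. Call $L$ *closed* if (8) holds for all $i\notin L$ and all $u\in\operatorname{span}(y,X_L)$. This can be tested by linear algebra. The procedure starts with $L$ empty and works in rounds. Before each round it adds violating indices until $L$ is closed. By Lemma 6 this preserves $L\subseteq\bar S$.

Let $\Pi$ be the projection onto $\operatorname{span}(X_L)$ that is orthogonal for $\|\cdot\|_P$. For $i,j\notin L$ the procedure computes

$$c_i=x_i^T(I-\Pi)y,\qquad M_{ij}=\Delta_{ij}-x_i^T\Pi x_j.$$

Since $L$ is closed, $|x_i^T\Pi u|\le\|u\|_P$ for every $u$ and every $i\notin L$. In particular $M$ is bounded.

*The budget.* For the analysis define

$$K=I+\Delta_{\bar S\bar S}^2+\rho^{-1}\Delta_{\bar SP}\Delta_{P\bar S},\qquad U_p=\{j:|a_j|>n^{10p}\}.$$

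Let $\kappa(U)=\ln\det K_{UU}$. It is monotone in $U$ because $K\succeq I$. By Lemma 2 and (6), $\kappa(\bar S)\le\Lambda+O(|P|\ell)$. For $p\ge1$ define the load

$$\beta_p=\rho\,|U_{p-1}\setminus U_{p+1}|+\kappa(U_{p-1})-\kappa(U_{p+1}).$$

Telescoping gives

$$\sum_p\beta_p\le2\rho k+2\kappa(\bar S)=O(h\ell^2). \tag{9}$$

The hint stops the procedure when $U_1\subseteq L$. Otherwise the *stage* of the round is the largest $p$ with $U_p\not\subseteq L$. Fix a round of stage $p\ge1$. Then $U_{p+1}\subseteq L$. Put $J=U_{p-1}\setminus L$, so that $\|a_J\|>n^{10p}$.

For this round, measure $y,a,r,c$ in units in which $\|a_J\|=1$. The remainder $r'=y-Xa_{L\cup J}$ has norm at most $2n^{-9}$, and $\|r'\|_P\le2\sqrt n\|r'\|$. Consequently

$$|c_i-(a_J)_i-(Ma_J)_i|\le n^{-5}\qquad(i\notin L). \tag{10}$$

*The rows of $M$.* For $\alpha$ supported on $J$, let $v=\Phi\alpha$ minimize $v^TKv$ among the vectors that agree with $\alpha$ outside $U_{p+1}$. The map $\Phi$ is linear, and $H=\Phi^TK\Phi$ is a Schur complement. Thus

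$$\ln\det H=\kappa(U_{p+1}\cup J)-\kappa(U_{p+1})\le\beta_p-\rho|J|,\qquad H\succeq I+\Phi^T\Delta_{\bar S\bar S}^2\Phi.$$

Put $u=Xv$. We have $\|u\|^2\le\frac32\|v\|^2+\frac12\|\Delta_{\bar S\bar S}v\|^2$ and $X_P^Tu=\Delta_{P\bar S}v$. Hence

$$\|u\|_P^2\le\tfrac32\rho\,\alpha^TH\alpha. \tag{11}$$

Because $v-\alpha$ is supported on $L$, for $i\notin L$ we have

$$(M\alpha)_i=(\Delta v)_i-x_i^T\Pi u.$$

The last term is at most $\|u\|_P$ in absolute value. For $i\notin\bar S$ the same holds for $(\Delta v)_i=x_i^Tu$, by Lemma 6.

Let $\pi_i=\max_{\alpha\ne0}(M\alpha)_i^2/\alpha^TH\alpha$. This is the quantity in Lemma 4 when $V$ indicates $J$ and $H$ is extended by the identity. By (6),

$$\operatorname{tr}(H^{-1}\Phi^T\Delta_{\bar S\bar S}^2\Phi)\le\operatorname{tr}(I-H^{-1})\le\ln\det H.$$

Together with (11) this yields

$$\pi_i\le6\rho\quad(i\notin\bar S),\qquad\sum_{i\in J}\pi_i\le3\rho|J|+2\ln\det H\le3\beta_p. \tag{12}$$

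*Stages of small load do not occur.* Suppose $\beta_p\le1/30$. Then $H\preceq2I$. By closedness and (11) with $\alpha=a_J$,

$$|c_i|\le\|(I-\Pi)y\|_P\le\sqrt{3\rho}+n^{-5}.$$

By (12), $\|(Ma_J)_J\|^2\le6\beta_p$. Now (10) gives $1=\|a_J\|\le\sqrt{3\beta_p}+\sqrt{6\beta_p}+2n^{-4}<1$, a contradiction. So every stage that occurs has $\beta_p>1/30$.

*Progress in a round.* Group the coordinates into dyadic classes according to their original magnitudes. Those below $1/(2\sqrt n)$ in the present units carry at most a quarter of $\|a_J\|^2$. Hence some class $Q=\{j\in J:\tau<|a_j|\le2\tau\}$ has $|Q|\tau^2=\Omega(1/\ell)$, and in particular $\tau\ge1/n$. By (12), the inequality

$$\pi_i\le6\beta_p/|Q|=O(\ell\beta_p\tau^2)$$

holds for all $i\notin\bar S$ and for at least half of $Q$.

The procedure knows the rescaled vector $c$ only up to a positive factor. By (10) that vector is bounded, so $O(\ell)$ bits specify its largest absolute entry, and also $\tau$, precisely enough. Apply Lemma 4 with $t=\lceil C_2\ell\beta_p\rceil$, for a large constant $C_2$, and subtract the estimate of $Ma_J$ from $c$. At all the indices just described, the result is within $\tau/4$ of $(a_J)_i$. Add to $L$ every index where its absolute value exceeds $\tau/2$. This adds at least half of $Q$ and nothing outside $\bar S$.

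The set $U_{p-1}\setminus U_{p+1}$ meets $O(\ell)$ dyadic classes, and each can be halved $O(\ell)$ times. Stage $p$ therefore has $O(\ell^2)$ rounds. Since $\beta_p>1/30$, it uses $\tilde O(\beta_p)$ bits. The lemma follows from (9). ■

**Proof of Theorem 2:** It remains to remove from the set $L$ of Lemma 7 the columns outside $S$. Let $\mathcal N$ be spanned by the eigenvectors of $X_L^TX_L$ with eigenvalues below $1/2$. Its dimension is $O(h)$. Among the coordinate functionals on $\mathcal N$ indexed by $L\setminus S$, choose a basis of their span with maximum volume, indexed by $P'$. By Cramer's rule the others are combinations of these with coefficients in $[-1,1]$. The hint lists $P'$.

For a suitable known bounded number $\Theta$, the polyhedron

$$\mathcal P=\{\alpha\in\mathbb R^L:\ \alpha_{P'}=0,\ \|X_L^T(y-X_L\alpha)\|_\infty\le\Theta\}$$

contains $a_L$. For $\alpha\in\mathcal P$, the component of $\alpha-a_L$ orthogonal to $\mathcal N$ is bounded. Its component in $\mathcal N$ is then bounded on $P'$, and hence on $L\setminus S$. So $|\alpha_j|\le\Theta'$ on $L\setminus S$ for a known bounded $\Theta'$.

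Use linear programming to keep the indices $j$ with $\sup_{\alpha\in\mathcal P}|\alpha_j|>\Theta'$. They lie in $S$, and they include every $j\in L$ with $|a_j|>\Theta'$. ■

## 5 Correctness

To reduce the number of target columns we use the following result of Kane, Meka, and Nelson (2011).

**Theorem 4** *For $0<\eta,\delta<1/2$ there is an explicit generator that maps a uniform seed of $O(\log N+\log(1/\delta)\log(\log(1/\delta)/\eta))$ bits to a matrix $\Omega\in\mathbb R^{N\times d}$, with $d=O(\eta^{-2}\log(1/\delta))$, such that $\Pr[\,|\|b\Omega\|^2-1|>\eta\,]\le\delta$ for every unit row vector $b$.*

Take $\delta=1/(4n)$. For any $2n$ given vectors, some seed preserves all their norms within a factor $1\pm\eta$. Starting from $\eta/2$ allows $\Omega$ to be rounded to a rational matrix. We call right multiplication by $\Omega$ *sketching*.

### 5.1 Fractional selections

Here $X$ is the dictionary after $L_0$ is projected out. For $z$ with entries in $[0,1]$, define the odds $w_i=z_i/(1-z_i)$ and

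$$f(z)=\min_A\ \|Y-XA\|_F^2+\sum_i\frac{\|a_i\|^2}{w_i}. \tag{13}$$

The row $a_i$ must vanish if $z_i=0$ and is unpenalized if $z_i=1$. Thus $f$ agrees with $E$ on integral points. This extension is closely related to the continuous exact penalty of Soubies, Blanc-Féraud, and Aubert (2015). It is convex in the finite odds, because $\|a\|^2/w$ is jointly convex. We measure the distance from integrality by $m_i=\min(z_i,1-z_i)$ and $\sigma(z)=\sum_im_i$.

**Lemma 8** *From a rational $z$ one can compute in polynomial time a set $S$ with*

$$E(S)\le(1+O(\epsilon))f(z),\qquad|S|\le\sum_iz_i-10\epsilon\sigma(z)+\epsilon^{-2}.$$

**Proof:** Write $\sigma=\sigma(z)$. Divide all odds by $1+50\epsilon\le2$ to obtain $z^-$. Direct calculation gives

$$f(z^-)\le(1+50\epsilon)f(z),\qquad z_i^-\le z_i-12\epsilon m_i,\qquad z_i^-(1-z_i^-)\le2m_i.$$

Let $A$ attain $f(z^-)$. Put each $i$ in $S$ independently with probability $z_i^-$. The variable $Z_1=\|Y-\sum_{i\in S}x_ia_i/z_i^-\|_F^2$ is at least $E(S)$. By Lemma 1, $\mathbb EZ_1\le(1+\epsilon)f(z^-)$. The variable $Z_2=(|S|-\sum z_i^-)^2$ has $\mathbb EZ_2\le2\sigma$.

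Both are quadratic in the indicators, so the method of conditional expectations finds $S$ with

$$Z_1/\mathbb EZ_1+\epsilon Z_2/\mathbb EZ_2\le1+\epsilon.$$

A variable of mean zero vanishes on every possible outcome and is omitted. The error bound follows. The size bound follows from $\sqrt{Z_2}\le2\sqrt{\sigma/\epsilon}\le\epsilon\sigma+\epsilon^{-2}$. ■

When many columns are nearly tied, approximate scores do not identify an optimal subset. We therefore construct a fractional selection that they do identify.

Let $q=O(\ell/\epsilon)$ be an integer with $(1+\epsilon)^{q-4}\ge n$. Let $g_{-q}=0$ and $g_q=1$, and for $|j|<q$ let $g_j$ have odds $(1+\epsilon)^j$. Let $\chi$ be the piecewise linear function with $\chi(g_j)=j/q$, and put $\zeta(x)=x+\epsilon\int_0^x\chi$. Since $\chi$ is increasing and $\chi(1-x)=-\chi(x)$,

$$z_i-\epsilon m_i\le\zeta(z_i)\le z_i. \tag{14}$$

Put $k_0=6h/\epsilon^2$, and write $[x]$ for the point of $[-1,1]$ nearest to $x$.

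**Lemma 9** *Suppose some $z^0$ has $\sum z_i^0\le k-k_0$ and $f(z^0)\le1+2\epsilon$. Then there are $z$, a matrix $A$ attaining $f(z)$, a matrix $B$, and $\theta>0$ such that, with $R=Y-XA$ and $\sigma=\sigma(z)$:*

a. *$f(z)\le1+3\epsilon$ and $\sum z_i\le k-k_0+2+\epsilon\sigma$. In particular $\sigma\le\sum z_i\le3k/2$.*

b. *$a_i=z_ib_i$ and $X^TR=B-A$.*

c. *$\chi(z_i)=\big[(\|b_i\|^2/\theta^2-1)/\epsilon\big]$ for all $i$.*

d. *$\epsilon/k\le\theta^2\le5$ and $\theta^2\sigma\le3$.*

**Proof:** Let $p(s)=\epsilon s/k+\max(0,s-k+k_0)^2$, and minimize $f(z)+p(\sum\zeta(z_i))$ over the cube.

The minimum exists because $f$ is lower semicontinuous. Indeed, along a sequence converging to $z$, raising to 1 the coordinates where $z_i=1$ can only decrease $f$. After those columns are projected out, the value is $\operatorname{tr}Y^T(I+\sum w_ix_ix_i^T)^{-1}Y$, which is continuous in the remaining odds.

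Comparison with $z^0$ shows that the minimum is at most $1+3\epsilon$. Hence $\sum\zeta(z_i)\le k-k_0+2$, and (14) gives **a**. Put $\theta^2=p'(\sum\zeta(z_i))$, which lies in $[\epsilon/k,5]$.

Substituting $a_i=z_ib_i$ turns the objective in (13) into the polynomial

$$\phi(z,B)=\Big\|Y-\sum_iz_ix_ib_i\Big\|_F^2+\sum_iz_i(1-z_i)\|b_i\|^2.$$

At a minimizing $B$ we have $x_i^TR=(1-z_i)b_i$ whenever $z_i>0$. If $z_i=0$ then $b_i$ is free, and we define it by the same equation. This gives **b**, and also

$$\partial\phi/\partial z_i=-2\langle x_i^TR,b_i\rangle+(1-2z_i)\|b_i\|^2=-\|b_i\|^2.$$

With $B$ fixed, $z$ minimizes $\phi+p(\sum\zeta(z_i))$. The partial derivative $\theta^2(1+\epsilon\chi(z_i))-\|b_i\|^2$ is therefore zero if $0<z_i<1$, nonnegative if $z_i=0$, and nonpositive if $z_i=1$. This is **c**. It implies $f(z)\ge(1-\epsilon)\theta^2\sigma/2$, which completes **d**. ■

### 5.2 Proof of the main theorem

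**Proof of Theorem 1:** Replace $Y$ by its projection on the column space of $X$. This subtracts the same nonnegative number from every error, so it suffices to prove the guarantee for the new target. Every residual now has rank at most $n$.

Nonzero errors are rational numbers of polynomial bit length. A hint logarithmic in the input length therefore specifies a power of $1+\epsilon$ by which to scale $Y$ so that one of the following holds:

- $(1+\epsilon)^{-2}\le e^*\le1$.
- $e^*=0$, and every nonzero error exceeds 2.

In both situations it suffices to find at most $k$ columns with error at most $1+O(\epsilon)$.

Read $L_0$ from the hint and project it out. Let $S^*$ be an optimal subset of the original dictionary, and put $S^\circ=S^*\setminus L_0$. Then $Y=XA+R$ with $A=A_{S^\circ}$ and $\|R\|_F\le1$. Call $j\in S^\circ$ *small* if $\|a_j\|^2\le\epsilon/k_0$. All sketches have accuracy $\eta=\epsilon/(100q)$, so $d=\tilde O(1)$.

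**Case 1: fewer than $2k_0$ indices are small.** We recover $S^*$ exactly.

Choose a sketch that preserves the norms of the rows of $A$ and of the right singular vectors of $R$. Apply Theorem 2 and project out the resulting set $L\subseteq S^\circ$. In the new instance $Y=XA+R$, with $A$ bounded and $\|R\|_F\le2$.

Let $D$ minimize $\|R-XD\|_F^2+\|D\|_\flat^2$, and put $D'=X^T(R-XD)$. Comparison with zero gives $\|D\|_\flat\le2$. Optimality gives $\langle D',Z\rangle\le\|D\|_\flat\|Z\|_\flat$ for every $Z$. Taking $Z$ with at most $k$ nonzero rows shows that $\|D'\|_\sharp\le2$. We have

$$X^TY=(A+D+D')+\Delta(A+D).$$

Apply Theorem 3 with $\bar B=A$, the support of $A$ as $S$, $\delta_0=4$, and both accuracy parameters equal to 1. It gives $\hat B$ with $\|\hat B-A\|_\sharp\le8$.

At most $1024k_0/\epsilon$ rows have error above $\frac14\sqrt{\epsilon/k_0}$, since this number is less than $k$ by (4). The rows of $\hat B$ with norm above $\frac12\sqrt{\epsilon/k_0}$ therefore form a set that differs from $S^\circ\setminus L$ in $O(k_0/\epsilon)$ indices. The hint lists these indices and $S^*\cap L_0$. This determines $S^*$.

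**Case 2: at least $2k_0$ indices are small.** Let $z^0$ equal $1/2$ on $2k_0$ small indices, 1 on the rest of $S^\circ$, and 0 elsewhere. It satisfies the hypothesis of Lemma 9. From now on $z,A,B,R,\theta,\sigma$ are those of that lemma.

*Estimating $B$.* Choose a sketch that preserves the norms of the rows of $B$ and of the right singular vectors of $R$. In this step the matrices are sketched.

Rows with $z_i<1$ have $\|b_i\|\le2\theta$, so their contribution to $Y$ can be included in a bounded residual. At most $k$ indices have $z_i=1$, since $\sum\zeta(z_i)\le k$. Theorem 2 gives $L\subseteq\{i:z_i=1\}$ outside which $A$ and $B$ are bounded. We have $X_L^TR=0$, so projecting out $L$ changes neither $R$ nor the products $x_i^TR$. In the resulting working dictionary, $X^TY=B+\Delta A$.

Let $S=\{i\notin L:z_i>1/2\}$, so $|S|\le3k$. Call $i$ *central* if $|\chi(z_i)|<1/q$. A central index has $m_i\ge1/3$. Form $\bar B$ from $B$ by replacing each central row with a vector of norm $2\theta$ if it is in $S$, and with zero otherwise.

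Before sketching, a noncentral row has squared norm at least $\theta^2(1+100\eta)$ in $S$ and at most $\theta^2(1-100\eta)$ outside $S$. So property **a** of Theorem 3 holds. There are at most $3\sigma$ central rows, which gives $\|B-\bar B\|_F=O(\theta\sqrt\sigma)$. Row $i$ of $A-\bar B_S$ has norm $O(\theta m_i)$, and the weights $\omega_i=m_i/2$ give $\|A-\bar B_S\|_\flat=O(\theta\sqrt\sigma)$.

Theorem 3 thus applies with $\delta_0=\Theta(\theta\sqrt{\sigma+1})$. Taking $\xi$ to be a small multiple of $\eta\epsilon$ gives

$$\|\hat B-B\|_\sharp\le\eta\epsilon\theta\sqrt{\sigma+1}. \tag{15}$$

Let $e_i$ be the error in row $i$, and let $Q=\{i:e_i>\eta\theta\}$. Since $\epsilon^2(\sigma+1)<k$, (15) implies $|Q|\le\epsilon^2(\sigma+1)$.

*Estimating $z$.* We return to the unsketched target, with only $L_0$ projected out. The hint gives $|Q|$ and a number $\hat\theta^2$ within a factor $1\pm\eta$ of $\theta^2$. Set $\hat z_i=1$ on $L$. For other indices set

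$$s_i=q\big[(\|\hat b_i\|^2/\hat\theta^2-1)/\epsilon\big],\qquad j_i=\min(q,\lceil s_i+1/2\rceil),\qquad\hat z_i=g_{j_i}.$$

Consider $i\notin Q\cup L$. If $\|b_i\|>2\theta$, then $s_i=q\chi(z_i)=q$. Otherwise $\|\hat b_i\|^2/\hat\theta^2$ is within $20\eta$ of $\|b_i\|^2/\theta^2$. By Lemma 9c, $|s_i-q\chi(z_i)|\le1/2$ in both cases, so $0\le j_i-q\chi(z_i)<2$.

If $|j_i|\le q-3$, the odds of $\hat z_i$ exceed those of $z_i$ by a factor at most $(1+\epsilon)^2$. Otherwise both numbers are within $1/n$ of the same endpoint. Hence

$$z_i\le\hat z_i\le z_i+3\epsilon m_i+1/n\qquad(i\notin Q). \tag{16}$$

*Repairing the errors.* If $\hat z_i<z_i$, then $i\in Q$ and $\|\hat b_i\|\le2\theta$, so $\|a_i\|\le2(2\theta+e_i)$. By (15) and Lemma 9d, the squared norms of these rows sum to $O(\epsilon^2\theta^2(\sigma+1))=O(\epsilon^2)$. Using $A$ in (13) shows that adding 1 to the odds of $\hat z$ on $Q$ gives a value at most $f(z)+O(\epsilon^2)$.

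The procedure does not know $Q$. It instead minimizes $f$ over all nonnegative increments of the finite odds of $\hat z$ with total at most $|Q|$. This is a convex problem over a simplex, with an exactly computable objective whose partial derivatives are at most $2\|Y\|_F^2$ in absolute value. The ellipsoid method solves it to additive accuracy $\epsilon$ in polynomial time (Grötschel, Lovász, and Schrijver 1988).

The resulting $z'$ has $f(z')\le1+O(\epsilon)$. The map $w\mapsto w/(1+w)$ is 1-Lipschitz, so (16) gives

$$\|z'-z\|_1\le3\epsilon\sigma+1+2|Q|\le4\epsilon\sigma+2.$$

It follows that $\sum z_i'\le k-k_0+4+5\epsilon\sigma$ and $\sigma(z')\ge\sigma/2-2$. Lemma 8 now gives at most $k-k_0+5+\epsilon^{-2}$ columns with error at most $1+O(\epsilon)$. Together with $L_0$ there are at most $k$ columns.

In both cases the hint has $\tilde O(h)$ bits plus a number of bits logarithmic in the input length. Enumerating the hints one at a time gives the stated time and memory. ■

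## 6 Bounds on the exponent

The algorithm needs only an upper bound on $\Psi$. It does not need the decomposition in the next statement.

**Proposition 1** *Suppose $X^TX=I+\Gamma+\Xi$, where $\Gamma$ has rank $r$ and arbitrary norm.*

a. *If $|\Xi_{ij}|\le\mu$ for all $i,j$, then $\Psi\le r+\mu^2k^2$.*

b. *If $\Xi\succeq0$, then $\Psi\le r+2\max_{|S|=k}\operatorname{tr}\big(\Xi_{SS}(I+\Xi_{SS})^{-1}\big)\le r+2k\max_i\Xi_{ii}$.*

**Proof:** By (5), $\psi(\Gamma_{SS}+\Xi_{SS})\le r+\psi(\Xi_{SS})$. For **a** use $\psi\le\|\cdot\|_F^2$. For **b** use $\min(1,x^2)\le2x/(1+x)\le2x$ for $x\ge0$. ■

Fix $\gamma$. Part **a** gives quasi-polynomial time when $r$ and $\mu k$ are polylogarithmic in $n$. The coherence of such a dictionary can be arbitrarily close to 1, and its $k$-column submatrices can be singular.

Part **b** covers sparse ridge regression, whose objective is $\|Y-F_SA\|_F^2+\lambda\|A\|_F^2$. Stacking $F/\sqrt\lambda$ over $I$ gives $\Xi=F^TF/\lambda$. The exponent is then governed by the largest effective number of degrees of freedom of $k$ features, whatever the rank of $F$.

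For an example with neither small coherence nor low rank, take $n=k^3$ columns in $k^2$ clusters of size $k$. Let $\Xi_{ij}=k^{-1/2}$ within a cluster and 0 between clusters, and let $\Gamma$ be a large multiple of the all-ones matrix. The coherence is nearly 1, and $X^TX-I$ has $k^2$ eigenvalues of size at least $\sqrt k$. Yet $\Psi\le1+2\sqrt k$, and every target matrix is handled in time $2^{\tilde O(\sqrt k)}$ times a polynomial.

The earlier search has no bound of this kind.

**Proposition 2** *For $\gamma\ge0$ and $n>(1+\gamma)k$ there is an instance with $\Psi=0$ on which the weighted search of Wan and Schweitzer expands every subset of fewer than $k$ columns.*

**Proof:** That search picks the node minimizing $l+\gamma u$. For a subset of size $j$, $u$ is its error and $l$ is the error left by the best rank $k-j$ approximation of its residual. Take $X=I$ and let $Y$ be the all-ones vector. A subset of size $j<k$ has value $\gamma(n-j)\le\gamma n$. A subset of size $k$ has the larger value $(1+\gamma)(n-k)$. ■

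Theorem 1 cannot be extended to exact optimization unless NP has quasi-polynomial algorithms. Sparse ridge regression is NP-hard for data of rank 2 (Yi and Li 2026, Theorem 1), and these instances have $\Psi\le2$.

## 7 Concluding remarks

We replaced the additive guarantee (2) by a relative one and bounded the size of the search by a single eigenvalue quantity. The bound holds for every dictionary and target. It improves on exhaustive search when $\Psi$ is smaller than $k$ by a sufficiently large power of $\log n/\gamma$, and gives no saving when $\Psi$ is of order $k$.

The improvement is asymptotic. The powers of $\log n$ and $1/\gamma$ in our proof are large, and we report no experiments. Wan and Schweitzer also compute bounds from the fringe at the end of a run, and these can be sharper than an a priori guarantee on particular data. We do not know whether constant $\Psi$ and constant $\gamma$ always allow polynomial time.
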